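# Acceleration of gradient descent with monotone line search: a transition in the backtracking factor

Claude

*Autonomous unpublished manuscript*

**Abstract** On a strictly convex quadratic, the SM method of Stanimirović and Miladinović is the Barzilai–Borwein method with monotone Armijo backtracking. We show that the backtracking factor β changes the order of its typical cost. Let σ be the Armijo constant, and let a start consist of the initial point and the initial scaling. If 2β(1−σ) ≥ 1.8192, then in any dimension a random start needs, with high probability, a number of iterations logarithmic in the largest eigenvalue, when the accuracy and the other eigenvalues are fixed. For two distinct eigenvalues and a large condition number κ, almost every start gives R-superlinear convergence of order $5^{1/5}$, both in this range and for the published values σ = 10⁻⁴, β = 0.8. With the published values, however, a random start whose gradient has a distribution independent of κ needs $\Omega(\kappa^{1/7})$ iterations to halve the error. For σ = 0.05, changing β from 0.96 to 0.85 raises this cost from O(ln κ) to order κ.

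**Keywords** Line search · Gradient descent methods · Barzilai–Borwein method · Convergence rate

**Mathematics Subject Classifications (2020)** 90C20 · 65K05 · 37N40

## 1 Introduction

Our subject is the minimization problem

$$\min f(x)=\tfrac12x^TAx-b^Tx,\quad x\in\mathbb R^n,\tag{1.1}$$

where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Let $x^*$ be the solution and $\kappa=\lambda_n/\lambda_1$. For a gradient method $x_{k+1}=x_k-\alpha_kg_k$, $g_k=\nabla f(x_k)$, we write

$$m_k=\frac{g_k^TAg_k}{g_k^Tg_k},\qquad \Delta_k=f(x_k)-f(x^*),\qquad N(\varepsilon)=\min\{k:\Delta_k\le\varepsilon\Delta_0\}.$$

The exact line search takes $\alpha_k=1/m_k$ and settles into a slow zigzag [1]. The method of Barzilai and Borwein (BB) takes $\alpha_k=1/m_{k-1}$. In two variables it is R-superlinear of order $\sqrt2$ for almost every start [3, 5], and in any dimension it is R-linear [6, 12]. Superlinear convergence occurs on an open set in three variables [16] and fails on an open set in four or more [11]. The worst asymptotic factor of BB equals that of the exact line search [15].

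BB does not decrease $f$ at every step. Enforcing decrease is commonly expected to destroy its speed, so it is usually combined with a nonmonotone line search [9, 13]. Fast monotone methods have been built from other stepsize formulas [7].

Stanimirović and Miladinović [14] kept the ordinary monotone backtracking. Their SM method uses a trial step which equals the BB step on (1.1), and they observed large gains over gradient descent and over the AGD method of Andrei [2]. They proved linear convergence, which does not distinguish SM from gradient descent. The worst case cannot distinguish them either, since SM can follow the slowest zigzag exactly. Whether SM is accelerated is therefore a question about typical starts.

We prove three results on this question. The algorithm is unchanged, but its initial scaling is treated as part of the start.

- For fine backtracking, the largest eigenvalue costs only an additive term $O(\ln\kappa)$, provided it is sufficiently separated from the others in relation to their spread and to the accuracy. The dimension is arbitrary (Theorem 4.1).
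- For two distinct eigenvalues and large $\kappa$, superlinear convergence survives the monotone line search. Its order is $5^{1/5}\approx1.38$ instead of $\sqrt2$. This holds for fine backtracking and for the parameters of [14] (Theorem 4.2).
- On the same problems, coarser backtracking, including that of [14], typically costs a power of $\kappa$. For some parameters it costs order $\kappa$ (Theorem 4.3).

We know of no earlier result of these kinds for BB with monotone backtracking. The recurrence (3.2) for unreduced steps is classical [3, 5], and chaotic behavior of fast gradient methods was studied numerically in [8]. Our estimates for measures follow the ideas of Lasota and Yorke [10] and of the growth lemmas for billiards [4], but they are proved here in full.

Section 2 states the method and the model of a random start. Section 3 identifies a cycle of five steps which governs the iteration. The theorems are proved in Section 4, and their conditions are evaluated in Section 5.

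## 2 The SM method on quadratic functions

Let $0<\sigma<1/2$ and $\sigma<\beta<1$, and put

$$C=2(1-\sigma),\qquad c=\beta C,\qquad \ell=\ln(1/\beta).$$

On (1.1), the Armijo condition $f(x_k-\alpha g_k)\le f(x_k)-\sigma\alpha\|g_k\|^2$ means $\alpha m_k\le C$. The acceleration parameter of SM is $\gamma_{k+1}=m_k$ [14, proof of Lemma 4.3]. So the method takes the following form.

**Algorithm 2.1** The SM method for (1.1).

**Require:** $x_0\in\mathbb R^n$ and $\gamma_0>0$. Set $k=0$.

1. If $g_k=0$, stop.
2. Take $\alpha_k=\beta^j/\gamma_k$, where $j\ge0$ is the least integer giving $\alpha_km_k\le C$.
3. Set $x_{k+1}=x_k-\alpha_kg_k$, $\gamma_{k+1}=m_k$, $k:=k+1$, and go to 1.

A step is *full* if $j=0$ and *reduced* otherwise. Step $k\ge1$ is reduced exactly when $m_k>Cm_{k-1}$. Every reduced step satisfies

$$c<c_k:=\alpha_km_k\le C.\tag{2.1}$$

If $c\ge1$, then $\alpha_k\ge1/\lambda_n$ for $k\ge1$, and the Armijo condition gives $N(\varepsilon)=O(\kappa\ln(1/\varepsilon))$ for $\varepsilon\le1/2$.

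Write $g_k=g_k^++g_k^-$, where $g_k^+$ is the projection on the eigenspace of $\lambda_n$, and put

$$w_k=\|g_k^+\|^2/\|g_k^-\|^2 .$$

A *random start* is one for which $(w_0,\gamma_0/\lambda_n)$ has a fixed probability density, independent of the eigenvalues. For example, $w_0$ has such a density when $x_0=0$, $b$ is standard Gaussian, and $n$ and the multiplicity of $\lambda_n$ are fixed. "Almost every start" refers to the same pair.

In [14] one takes $\gamma_0=1$. Using $\gamma_0$ on $f$ is the same as using $1$ on $f/\gamma_0$, so a generic $\gamma_0$ amounts to a generic scale of the objective.

For comparison, AGD performs an exact line search on (1.1). With two distinct eigenvalues it has $w_{k+1}=1/w_k$, so from a random start it needs order $\kappa$ iterations to halve the error.

**Conventions.** From now on $c\ge1.5998$, which includes the parameters of [14]. We scale so that $\lambda_n=1$ and put $\mu=1/\kappa$. The letter $K$ denotes positive constants depending on $\sigma$ and $\beta$. In statements about random starts they may also depend on the density and on the failure probability $p$. We write $X\asymp X'$ for $X/K\le X'\le KX$. Unless stated otherwise, $o(1)$ tends to zero uniformly as $\kappa\to\infty$. When describing one cycle, we renumber the iterations locally.

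## 3 Acceleration based on a cycle of five steps

In this section the only eigenvalues are $\mu$ and $1$, and $\kappa$ is sufficiently large. Then

$$m_k=\frac{\mu+w_k}{1+w_k},\qquad w_{k+1}=\rho_k^2w_k,\qquad \rho_k=\frac{\alpha_k-1}{1-\mu\alpha_k}.\tag{3.1}$$

We also allow $\mu=0$ in these recurrences and call this the *limit system*. We assume $0<w_0,w_1<\infty$, which excludes a null set, and consider the steps after the initial one. They satisfy $1<\alpha_k<\kappa$.

A full step has $\rho_k=1/w_{k-1}$, so

$$w_{k+1}=w_k/w_{k-1}^2.\tag{3.2}$$

A reduced step has $\mu\alpha_k\le\beta$ and

$$\rho_k=\frac{(c_k-1)w_k+c_k-\mu}{w_k-\mu(c_kw_k+c_k-1)}\ \ge\ c-1+\frac c{w_k},\qquad w_{k+1}\ge4c(c-1)>3.8.\tag{3.3}$$

We will need the logarithmic derivatives

$$h_k=\frac{d\ln m_k}{d\ln w_k}=\frac{(1-\mu)w_k}{(\mu+w_k)(1+w_k)},\qquad \psi_k=\frac{d\ln\rho_k}{d\ln\alpha_k}=\frac{\alpha_k}{\alpha_k-1}+\frac{\mu\alpha_k}{1-\mu\alpha_k}.$$

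Call step $k$ *regular* if it is reduced and $w_k\ge3.8$. The next step is then full, because $Cm_k>1$.

**Lemma 3.1** *Let step 1 be reduced and step 2 be full, and put $\rho=\rho_1$. Then $w_1\ge0.65$, steps 3 and 4 are full, step 6 is reduced, and*

$$w_2=\rho^2w_1,\quad w_3=\frac{\rho^2}{w_1},\quad w_4=\frac1{\rho^2w_1^3},\quad w_5=\frac1{\rho^6w_1}\le0.54.\tag{3.4}$$

*If step 5 is reduced, then*

$$w_6\ge6.85,\qquad w_6\ge c^2\rho^6w_1\ge c^2(c-1)^6w_1.\tag{3.5}$$

*If step 5 is full, then $w_6=w_1^5/\rho^2$. If step 1 is regular, then so is step 6, and step 5 can be full only when $w_5\le K\mu$.*

*Proof* By (3.3), $m_2>0.79$, so step 3 is full. Since step 2 is full, $m_1\ge m_2/2$, which gives $w_1\ge0.65$. Step 4 is full because $w_4=w_3/w_2^2<w_3$. The identities in (3.4) follow from (3.2). The bound on $w_5$ follows from

$$\min_{w>0}w(c-1+c/w)^6=6^65^{-5}c(c-1)^5>1/0.54 .$$

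Note also that $\rho\le1+2/w_1+o(1)$.

If step 5 is reduced, then $w_6\ge((c-1)w_5+c)^2/w_5$, which proves (3.5). In this case $m_6>0.87>2m_5$.

If step 5 is full, then $w_6=w_1^5/\rho^2$ is bounded away from zero, and $w_6/w_5=(w_1^3\rho^2)^2\ge6.6$. With $w_5\le0.54$ this gives $m_6/m_5\ge2.2-o(1)$. Hence step 6 is reduced in both cases.

Finally, let $w_1\ge3.8$. Then $w_6\ge3.8$ in both cases. Moreover $w_5/w_4=w_1^2/\rho^4\ge2.65$, so

$$\frac{w_5}{1+w_5}\ge2.07\,\frac{w_4}{1+w_4}.\tag{3.6}$$

Therefore $m_5\le Cm_4$ implies $m_5\le2\mu+2m_5/2.07$, and so $w_5\le K\mu$. □

**Lemma 3.2** *Almost every start reaches a regular step, also in the limit system. For almost every start, no acceptance test is an equality, and each pair $(w_{k-1},w_k)$ depends on the start by a local diffeomorphism.*

*Proof* Fix the numbers of backtracks. The map $(w_0,\gamma_0)\mapsto(w_0,w_1)$ is a local diffeomorphism almost everywhere. The later maps are local diffeomorphisms because $\partial\ln w_{k+1}/\partial\ln w_{k-1}=-2\psi_kh_{k-1}\ne0$. Thus preimages of null sets are null, and the second assertion follows.

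Suppose all steps after the initial one are full. By (3.2), $\ln w_k=B2^{k/2}\cos(k\theta+\theta_0)$ with $\cos2\theta=-3/4$, so $\theta/\pi$ is irrational. Unless $B=0$, there is a subsequence with $w_{k-1}\to0$ and $w_k\to\infty$, which forces a reduced step.

It remains to consider runs which have a reduced step but no regular one. By (3.3), no two consecutive steps are reduced. By Lemma 3.1, the run then repeats one reduced step and four full ones, with $0.65\le w_1<3.8$. In the coordinates $y=\ln w_1$, $\phi=\ln\rho_1$, such runs form a bounded set $S$. It is mapped into itself by

$$y'=5y-2\phi,\qquad \alpha_6=\beta^j/m_5,\qquad \ln w_5=-y-6\phi .$$

The Jacobian of this map is $32\psi_6h_5\ge32/1.54-o(1)>20$.

The preimages of a given point lie on a line $5y-2\phi=y'$, one for each $j$. Since $h_5\le1$, their values of $\ln w_5$ are at least $\ell$ apart, so their values of $\phi$ are at least $5\ell/32$ apart. Along this line $d\ln c_1/d\phi\ge1/\psi_1\ge1/2.68$, while (2.1) confines $\ln c_1$ to an interval of length $\ell$. So there are at most 18 preimages. The area of $S$ therefore satisfies $|S|\le\frac{18}{20}|S|$, and $S$ is null. □

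**Lemma 3.3** *Suppose that step 1 is regular and step 5 is full. Then $\ln(1/\Delta_k)$ has exact order $5^{k/5}$ as $k\to\infty$. For $\varepsilon\le1/3$, the error is multiplied by at most $\varepsilon$ within $K(1+\ln\ln(1/\varepsilon))$ further iterations.*

*Proof* Lemma 3.1 gives $w_1\ge\kappa/K$ and $w_6\asymp w_1^5$. Hence $w_{10}=o(\mu)$, and step 10 is full as well. By induction, the numbers $y_j=\ln w_{5j+1}$ satisfy $y_{j+1}=5y_j+O(1)$, so $y_j\asymp5^jy_0$.

A full step multiplies $\|g^+\|$ by $(1-\mu)/(\mu+w_{k-1})$. Steps 1 to 5 therefore multiply it by factors of order $1$, $1/w_1$, $1/w_1$, $\kappa$, $\kappa$. At the regular steps $\Delta=\frac12\|g^+\|^2(1+\kappa/w)\asymp\|g^+\|^2$. Thus $\Delta_{5j+6}\asymp\kappa^4e^{-4y_j}\Delta_{5j+1}$. Since $\Delta_k$ is monotone, both assertions follow. □

The cost is thus decided by the time which $w_1$ needs to climb to order $\kappa$. For $1\ll w_1\ll\kappa$, a cycle multiplies it by approximately $c_5^2(c_1-1)^6$. This factor depends only on where backtracking stops within $(c,C]$.

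## 4 Convergence analysis

Let $c^*=1.81917\ldots$ be the root greater than 1 of $z(z-1)^3=1$. We call the backtracking *fine* if $c>c^*$.

We begin with an arbitrary spectrum. Let $\lambda_*$ be the largest eigenvalue below $\lambda_n$, and let $\kappa_*=\lambda_*/\lambda_1$.

**Theorem 4.1** *Let the backtracking be fine and let $p>0$. There is a constant $K_0$, independent of $n$, $A$ and $\varepsilon$, with the following property. If $\varepsilon\le1/2$ and $\lambda_n/\lambda_*\ge(\kappa_*/\varepsilon)^{K_0}$, then a random start satisfies*

$$N(\varepsilon)\le K_0\Big(\ln\kappa+\kappa_*\ln\frac{\kappa_*}\varepsilon\,\ln\frac1\varepsilon\Big)$$

*with probability at least $1-p$. The same bound holds for every start with $w_0\ge4$ and $\gamma_0\le\lambda_n/3$.*

*Proof* Put $\nu=\lambda_*/\lambda_n$ and $\Lambda=\kappa_*/\varepsilon\ge2$. Let $\mu_k\in[\mu,\nu]$ be the Rayleigh quotient of $g_k^-$. Then

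$$m_k=\frac{\mu_k+w_k}{1+w_k},\qquad w_{k+1}=\frac{(\alpha_k-1)^2}{\theta_k^2}\,w_k,\qquad\theta_k=\frac{\|g_{k+1}^-\|}{\|g_k^-\|}.$$

Here $1-\alpha_k\nu\le\theta_k\le1$ when $\alpha_k\nu\le1$. After the initial step we always have $\theta_k\le\kappa_*$.

As $\nu\to0$, these recurrences tend to the limit system, uniformly in $n$ and in the remaining spectrum. By Lemma 3.2, there is a compact set of starts of probability at least $1-p$ on which a regular step occurs within $K$ iterations, for all small $\nu$. For the starts in the last assertion, the initial step is regular. Consider now a cycle whose step 1 is regular, and a small constant $\delta>0$.

*Case 1: $w_1\le\delta/\nu$.* Following the steps in order, $w_1,w_2,w_3,w_5$ are at least $\nu/(K\delta)$, and $\alpha_1,\dots,\alpha_4$ are at most $K\delta/\nu$. So (3.4) and (3.6) hold up to factors $1+O(\delta)$. For small $\delta$, step 5 is therefore reduced, $\alpha_5\le K\delta/\nu$, step 6 is regular, and

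$$w_6\ge(1-O(\delta))\,c^2(c-1)^6w_1 .$$

We fix $\delta$ so that this growth factor exceeds 1.

*Case 2: $\delta/\nu<w_1\le4\Lambda/\nu$.* Steps 1 to 3 have length at most 3, and steps 2 and 3 are full. Hence $w_3\asymp w_1^{-1}$, $w_4\asymp w_1^{-3}$ and $\mu_4=(1+O(\nu))\mu_3$. So step 4 is full, and $1/(K\nu)\le\alpha_4\le Kw_1$. The Armijo condition gives

$$\Delta_5\le(1-2\sigma\mu\alpha_4)\Delta_4\le\Big(1-\frac1{K\kappa_*}\Big)\Delta_4.\tag{4.1}$$

If the required accuracy has not been reached, then $\Delta_5>\varepsilon\Delta_4$. In that case

$$\|g_5\|^2\ge2\mu\varepsilon\Delta_4\ge\|g_4^-\|^2/\Lambda,\qquad \|g_5^+\|^2\le\alpha_4^2w_4\|g_4^-\|^2\le K\nu\|g_4^-\|^2 .$$

Thus $m_5\le K\Lambda\nu$ and $\alpha_5\ge\min\{1/m_4,c/m_5\}\ge1/(K\Lambda\nu)$. Consequently

$$w_6\ge w_4(\alpha_4-1)^2(\alpha_5-1)^2\kappa_*^{-4}\ge\frac1{K\Lambda^9\nu}.\tag{4.2}$$

For large $K_0$, the number $m_5$ is small and $w_6$ is large, so step 6 is regular.

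*Case 3: $w_1>4\Lambda/\nu$.* The part of $\Delta_1$ due to $g^-$ is at most $\Delta_1/(\mu w_1)\le\varepsilon\Delta_1/4$, and steps 1 and 2 do not increase it. Step 2 multiplies the other part by at most $w_1^{-2}$. Hence $\Delta_3\le\varepsilon\Delta_1$.

Case 1 can occur at most $K\ln\kappa$ times before another case occurs. By (4.2), it occurs at most $K\ln\Lambda$ times in a row afterwards. By (4.1), $K\kappa_*\ln(1/\varepsilon)$ occurrences of Case 2 suffice. □

When $c<c^*$, a cycle may decrease $w_1$, and we must follow the distribution of the iterates. We return to two eigenvalues and large $\kappa$.

A *state* is a pair $(u,v)=(-\ln m_0,-\ln m_{-1})$, in local numbering, such that step 0 is reduced and $0.9996\mu\le w_0\le0.54$. As in the proof of Lemma 3.1, step 1 is then regular and $w_1\ge6.85$. We have

$$\alpha_0=\beta^ie^v,\qquad\alpha_1=\beta^je^u,\qquad 1\le1/h_0\le2.0005 .$$

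The successor is $(u',v')=(-\ln m_5,-\ln m_4)$. If it is not a state, we say that the point *exits*. Since $\rho_0\asymp1/w_0$ and $\rho_1\asymp1$, we have $w_5\asymp w_0$, $w_4\asymp w_0^3$ and $|u'-u|\le K$.

Consider a $C^2$ graph $v=v(u)$ of states over an interval, and measure its length in $u$. The points where $i$ or $j$ changes are *cuts*, and they divide the graph into *pieces*. On a piece put

$$\eta=\frac{dv}{du},\qquad\zeta=\frac{d\ln w_1}{du}=2\psi_0\eta-\frac1{h_0},\qquad r=\frac{3\zeta+2\psi_1}{\zeta+6\psi_1}.$$

Primes refer to the successor. Differentiating (3.4), we obtain

$$s:=\frac{du'}{du}=h_5(\zeta+6\psi_1),\qquad\eta'=\frac{h_4}{h_5}\,r,\qquad\zeta'=\frac{2\psi_5h_4r-1}{h_5}.\tag{4.3}$$

We call the graph an *arc* if

$$-2.001\le\zeta\le0,\qquad\eta\le0.6,\qquad|d\eta/du|\le K_1,$$

and $|\eta|\le\mu^{1/10}$ wherever $w_0\le\mu^{2/5}$. Horizontal segments of states are arcs.

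**Lemma 4.1** *For a suitable $K_1$, the following holds on every arc. The points of a piece which do not exit form an interval. Its image is an arc, and $4.3\le s\le K$ on it. Pieces have bounded length, and any three consecutive cuts span a length of at least $0.66\ell$.*

*Proof* Since $\alpha_1\le2(1+1/6.85)$, we have $\psi_1\ge1.77$ and $\rho_1<1.3$. Hence $\zeta+6\psi_1\ge8.61$ and $r\le1/3$. Also $h_4/h_5\le1.54$, so $\eta'\le0.52$. Thus $w_5$ and $v'-u'$ both decrease along a piece, and the points which do not exit form an interval. On it $s\ge8.61/2.0005>4.3$.

If $w_5\le\mu^{2/5}$, then $h_4\le w_4/\mu=O(\mu^{1/5})$. So $\eta'=O(\mu^{1/5})$ and $\zeta'=-1/h_5+o(1)$, as required.

Otherwise write $w=w_5$ and $\rho=\rho_1$. Up to $o(1)$,

$$1/h_5=1+w,\qquad\psi_1=1+1/\rho,\qquad\psi_5\le\frac{1+w}{1+0.374w}<1.29 .$$

It follows that $\zeta'<0$ and $-\zeta'\le\Phi(\rho,w)+o(1)$, where

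$$\Phi(\rho,w)=(1+w)\Big(1+\frac{2(1+w)}{1+0.374w}\cdot\frac{4.003\rho-2}{3.999\rho+6}\Big)$$

increases in both variables. By (3.3) and (3.4),

$$w\le\rho^{-6}\min\{(\rho-0.5998)/1.5998,\ 1/6.85\},$$

and this bound decreases for $\rho\ge0.72$. The following table covers all values of $\rho$ and gives $\zeta'>-2$.

| $\rho$ | ≤ 0.76 | 0.76–0.78 | 0.78–0.80 | 0.80–0.82 | 0.82–0.85 | 0.85–0.94 | 0.94–1.30 |
|---|---|---|---|---|---|---|---|
| $w\le$ | 0.540 | 0.520 | 0.501 | 0.478 | 0.453 | 0.388 | 0.212 |
| $\Phi\le$ | 1.996 | 1.997 | 1.998 | 1.991 | 1.992 | 1.996 | 1.991 |

Differentiating $\eta'$ in (4.3) gives

$$\Big|\frac{d\eta'}{du'}\Big|\le\frac{h_4}{h_5}\cdot\frac{32\psi_0\psi_1}{s(\zeta+6\psi_1)^2}\Big|\frac{d\eta}{du}\Big|+K.\tag{4.4}$$

If $w_0\ge\mu^{2/5}$, then $\psi_0\le1.29$ and the coefficient is below $1/2$. Otherwise the coefficient is $o(1)$. So a large bound $K_1$ is preserved.

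It remains to locate the cuts. The integer $i$ changes when $v-u$ crosses $\ln C+\ell\mathbb Z$. The slope of $v-u$ lies in $[-1.501,-0.4]$, so these cuts are between $0.66\ell$ and $2.5\ell$ apart.

The integer $j$ changes when $u+\ln m_1$ crosses the same lattice. This function has slope $1+h_1\zeta\in(0,1]$. Where $i$ changes, it jumps upwards by at most $2\ell\sup(h_1\psi_0)\le0.33\ell$. Among three consecutive cuts, either two change $i$, or two change only $j$ and have at most one jump between them. The last assertion follows. □

A measure on states is a *mixture of height $Z$* if it is an integral of the measures $du$ on arcs, with total weight $Z$. A nonnegative function on an interval is the integral of the indicators of the components of its superlevel sets. Their total weight is at most its supremum plus its variation, and at most its supremum if it is monotone.

Hence, for a weight $W\ge0$ on an arc, the image of $W\,du$ with the exiting points removed is a mixture of height at most

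$$\sum_{\text{pieces}}\big(\sup W/s+\operatorname{Var}(W/s)\big).\tag{4.5}$$

The variation may be omitted where $W/s$ is monotone. By Lemma 4.1, an arc of length $L$ has at most $3+KL$ pieces, and $1/s$ has a bounded derivative on each. For $W=1$, the height (4.5) is therefore at most

$$0.7+KL.\tag{4.6}$$

**Lemma 4.2** *Let $\sigma=10^{-4}$, $\beta=0.8$, and fix a large $\kappa$. For every $L_0>0$ there are $J$ and $\tau>0$ such that each arc of length at least $L_0$ contains a set of length at least $\tau$ which exits within $J$ cycles.*

*Proof* We follow one piece in each cycle, for a bounded number of cycles. If the exiting part of a chosen piece exceeds a fixed small length, we are done, because $s\le K$. Otherwise the exits shorten the images by arbitrarily little. We may ignore this loss, since the comparisons of lengths below have fixed positive margins.

An arc of length $L$ has a piece of length at least $\min\{L/3,0.33\ell\}$. Its image has length at least $\min\{1.43L,1.41\ell\}$. So we reach an arc of length at least $4\ell/3$. Call such an arc *long*.

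A long arc contains a *window*, that is, an interval on which $\beta^je^u$ runs through $[C\beta^{1/3},C]$ for some integer $j$. On a window $\alpha_1=\beta^je^u$. Indeed, this value is acceptable, whereas $\beta^{-2/3}>1+1/6.85\ge1/m_1$ shows that the preceding trial is not. A window thus has at most one cut, so it contains an uncut interval $I$ of length $\ell/6$. On a window,

$$w_5\le\frac{w_0}{c^2(C\beta^{1/3}-1)^6}\le\frac{w_0}{1.01}.\tag{4.7}$$

Suppose that $w_5\ge\mu^{1/2}$ on $I$. Put $z=1/(\alpha_1-1)\in[1,1.1677]$. Then

$$s\ge\frac{3.999+6z}{1+z^6/6.85}-o(1)>8.01 .$$

To check this, note that $3.999+6z-8.02(1+z^6/6.85)$ is concave and positive at both endpoints. So the image of $I$ is long.

Otherwise $w_0\le\mu^{2/5}$ on $I$. Then $\zeta=-1-\mu/w_0+o(1)$ and $u'=-\ln(\mu+w_5)+o(1)$. Let $q$ be the largest value of $w_5/\mu$ on $I$. For any state with $w_0\le q\mu\le4\mu$, (3.3) and (3.4) give

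$$\frac{w_5}\mu\le\frac{(q+1-c)^2}{c^2q(\alpha_1-1)^6}+o(1).\tag{4.8}$$

There are three possibilities.

- *$q>3.65$.* By (4.7), and since $I$ has length $\ell/6$, we have $w_0\ge3.5\mu$ on $I$. Hence $\zeta+6\psi_1\ge10.71$, and $w_5$ falls along $I$ to at most $0.6715q\mu$. Since $(1+q)/(1+0.6715q)>1.3474>e^{4\ell/3}$, the image is long.
- *$2<q\le3.65$.* Now $\zeta+6\psi_1\ge9.99$ and $(1+q)/(1+0.69q)>1.26>e^\ell$. The image is longer than $\ell$, so it contains an interval of fixed length on which $\alpha_1\ge1.9997$. There (4.8) is below $0.998$, and these points exit.
- *$q\le2$.* The image has length at least $4.3\ell/6>2\ell/3$, so it meets a window in a fixed length. There (4.8) is below $0.98$, and these points exit.

Each passage to a new long arc divides the largest value of $w_0$ by at least 1.01. Only boundedly many such passages are possible. □

**Theorem 4.2** *Let the backtracking be fine, or let $\sigma=10^{-4}$ and $\beta=0.8$. Let $A$ have two distinct eigenvalues and a sufficiently large condition number. Then for almost every start*

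$$\lim_{k\to\infty}\big(\ln(1/\|x_k-x^*\|)\big)^{1/k}=5^{1/5}.$$

*For fine backtracking, every $p>0$ and all sufficiently large $\kappa$, a random start satisfies with probability at least $1-p$*

$$N(\varepsilon)\le K\big(\ln\kappa+\ln\ln(1/\varepsilon)\big)\quad\text{for all }\varepsilon\le1/3 .$$

*Proof* By Lemmas 3.2 and 3.3, we must show that a cycle beginning with a regular step eventually has a full fifth step.

For fine backtracking, each cycle with a reduced fifth step multiplies $w_1$ by at least $c^2(c-1)^6>1$. Such a cycle requires $m_5>C\mu$, and hence $w_1\le K\kappa$. So there are at most $K\ln\kappa$ of them. The time of the first regular step is bounded as in Theorem 4.1. This proves both assertions in the fine case.

For $\sigma=10^{-4}$, the inequality $w_5<0.9996\mu$ makes step 5 full. It therefore suffices to show that almost every state exits.

Lebesgue measure on the bounded set of states is a mixture of horizontal segments. Let $M_j$ be the mass which survives $j$ cycles. By (4.6), the surviving measures are mixtures with a common bound $Z$ on their heights. Suppose that $M_j\ge M>0$ for all $j$. Arcs shorter than $M/(2Z)$ carry mass at most $M/2$. By Lemma 4.2, the other arcs lose a fixed fraction of their mass within $J$ cycles. Then $M_j-M_{j+J}$ is bounded below by a positive constant, which is impossible. □

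We now bound the cost from below. Put

$$H(z)=C^2e^{-4z/3}(Ce^{-z}-1)^6,\qquad0\le z\le\ell .$$

**Theorem 4.3** *Let $c\ge1.5998$ and $0<a\le1$. Suppose that the numbers*

$$W_0\ge\max\{1,H(0)^a\},\qquad W_1\ge\frac1\ell\int_0^\ell H^a\,dz,\qquad W_2\ge\frac1\ell\int_0^\ell(H^a-W_1)_+\,dz$$

*satisfy*

$$W_1<1,\qquad(1-W_1)(11-3W_0)>2W_0W_2.\tag{4.9}$$

*Let $A$ have two distinct eigenvalues. Then for every $p>0$ and all sufficiently large $\kappa$, a random start satisfies $N(1/2)\ge\kappa^a/K$ with probability at least $1-p$.*

*Proof* Apply Lemma 3.2 to the limit system, and use compactness and continuity in $\mu$. Outside a set of starts of probability $p/2$, a state is reached within $K$ iterations, with bounded steps and bounded initial ratio $w_0$. The law of this state has bounded support and bounded density, uniformly in large $\kappa$. We may therefore majorize it by a mixture of horizontal segments of length at most 1, with bounded height.

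Let $u_j$ be the value of $u$ after $j$ cycles. Fix a large $Y$, and discard a point as soon as $u_j>\ln\kappa-Y$. No point exits before it is discarded. We shall prove

$$\mathbb E\big[e^{au_j};\ \text{not discarded}\big]\le K\quad\text{for all }j.\tag{4.10}$$

In the following estimates $o(1)$ tends to zero as $Y\to\infty$, uniformly in large $\kappa$.

*Arcs with $u\ge Y/2$.* Up to $o(1)$, also after differentiation along a piece,

$$h_0=h_5=\psi_0=1,\qquad h_1=0,\qquad\zeta=2\eta-1,\qquad\psi_1=\frac{c_1}{c_1-1}\in[2,2.67],$$

$$u'-u=2\ln c_0+6\ln(c_1-1).$$

Since $|u'-u|\le K$, such an arc has spent arbitrarily many preceding cycles in the region $u\ge Y/4$, where the same relations hold. By (4.3),

$$\min\Big\{0,\frac{1+6\eta}{11+2\eta}\Big\}-o(1)\le\eta'\le\frac13+o(1).$$

Starting from $\eta\ge-0.501$, three cycles give $-o(1)\le\eta\le1/3+o(1)$. Hence $s\ge11-o(1)$.

We can now sharpen (4.4) to $|d\eta'/du'|\le0.05|d\eta/du|+0.1$. Indeed, $|dh_4/d\ln w_4|\le1/4$, so the derivative of $h_4$ contributes at most $r^2/4+o(1)<0.03$. The derivative of $\psi_1$ contributes at most $16\psi_1(\psi_1-1)/s^3+o(1)<0.06$. Thus $|d\eta/du|\le1$ for large $Y$, and

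$$ds/du=2\,d\eta/du-6\psi_1(\psi_1-1)+o(1)<0 .$$

Let $W=e^{a(u'-u)}$. Then $W\le W_0+o(1)$, and $W/s$ increases on each piece. Up to $o(1)$, the functions $\ln c_1$ and $\ln c_0$ run cyclically through $(\ln c,\ln C]$, the first with speed 1 and the second with speed in $[2/3,1]$. So an arc of length $L$ has at most $3+(2+o(1))L/\ell$ pieces. By (4.5), the image of $W\,du$ has height

$$Z'\le\frac{W_0}{11}\Big(3+\frac{2L}\ell\Big)+o(1).\tag{4.11}$$

Consider an interval $I$ of length at most $\ell$. Its subsets $\{c_1\ge Ce^{-z}\}$ and $\{c_0\ge Ce^{-2z/3}\}$ each have length at most $z+o(1)$. The rearrangement inequality for the product $c_0^{2a}(c_1-1)^{6a}$ gives $\int_IW\,du\le\int_0^{|I|}H^a\,dz+o(1)$. Divide the arc into intervals of length $\ell$ and one remainder. The image then has mass

$$M'\le W_1L+W_2\ell+o(1).\tag{4.12}$$

By (4.9), we can choose $B$ with

$$\frac{11W_2}{11-3W_0}<B<\frac{11(1-W_1)}{2W_0}.$$

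For large $Y$, (4.11) and (4.12) give a constant $\theta<1$ such that

$$M'+B\ell Z'\le\theta(L+B\ell).\tag{4.13}$$

*All arcs.* Weight the law of the state by $e^{a\max\{u,Y\}}$. In one cycle the weight changes by the factor $\widetilde W=e^{a\max\{u',Y\}-a\max\{u,Y\}}$. If $u,u'\ge Y$ throughout an arc, then (4.13) applies.

On every other arc, $\sup\widetilde W/s$ is bounded by a constant smaller than $1/3$. Indeed, either $\widetilde W=1$ and $s\ge4.3$, or the arc lies in $u\ge Y/2$ and $\widetilde W/s\le W_0/11+o(1)$. After increasing $\theta<1$ if necessary, (4.5) gives

$$M'+B\ell Z'\le\theta B\ell+KL .$$

These arcs lie in $u\le Y+K$, so their total weighted mass is at most $Ke^{aY}$.

Now fix $Y$. The mass $M_j$ and height $Z_j$ of the weighted law satisfy

$$M_{j+1}+B\ell Z_{j+1}\le\theta(M_j+B\ell Z_j)+K,$$

which proves (4.10).

*The iteration count.* Let $\delta>0$ be a small constant. Since $a\le1$, (4.10) and Markov's inequality give

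$$\mathbb P\Big(\sum_{j<J}e^{u_j}>\delta\kappa\Big)\le KJ(\delta\kappa)^{-a},$$

where the sum stops when the point is discarded. This is at most $p/2$ when $J$ is a small multiple of $\kappa^a$.

On the complementary event the point is not discarded, because $u$ has bounded increments and $\delta$ is small. By (3.4), the five steps of cycle $j$ have total length at most $Ke^{u_j}$. So $\mu\sum\alpha_k\le K\delta$ over these cycles, and $\|g^-\|$ keeps at least $0.9$ of its initial value. The part of the initial error due to $g^-$ is the fraction $1/(1+\mu w_0)$, which tends to 1. Hence the error has not been halved. □

## 5 Numerical values

We verify (4.9) for two choices of the parameters. With $\psi=Ce^{-z}/(Ce^{-z}-1)\le2.67$, the second derivative of $H^a$ has the sign of $a(4/3+6\psi)^2-6\psi(\psi-1)$. This is positive for $a\ge1/7$. The trapezoidal rule therefore gives upper bounds for both integrals in Theorem 4.3.

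**Table 1** Constants in Theorem 4.3, rounded upwards

| $\sigma$ | $\beta$ | $a$ | $H^a$ at $0,\ell/4,\ell/2,3\ell/4,\ell$ | $W_0$ | $W_1$ | $W_2$ |
|---|---|---|---|---|---|---|
| $10^{-4}$ | 0.80 | 1/7 | 1.219, 1.093, 0.974, 0.861, 0.754 | 1.22 | 0.979 | 0.059 |
| 0.05 | 0.85 | 1 | 1.919, 1.074, 0.585, 0.309, 0.158 | 1.92 | 0.76 | 0.23 |

Condition (4.9) reads $0.154>0.144$ in the first row and $1.25>0.89$ in the second. Table 2 combines this with Theorem 4.2 and the general upper bound of Section 2.

**Table 2** Iterations needed to halve the error from a random start, with probability at least $1-p$, for two distinct eigenvalues and large $\kappa$

| $\sigma$ | $\beta$ | $N(1/2)$ |
|---|---|---|
| $10^{-4}$ | 0.8, as in [14] | $\Omega(\kappa^{1/7})$ |
| $10^{-4}$ | any fixed $\beta\in[0.91,1)$ | $O(\ln\kappa)$ |
| 0.05 | 0.85 | $\Theta(\kappa)$ |
| 0.05 | any fixed $\beta\in[0.96,1)$ | $O(\ln\kappa)$ |

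Each line search after the first uses at most $2+\ell^{-1}\ln\kappa$ function values. The separation therefore persists when function evaluations are counted.

## 6 Conclusion

With fine backtracking, the SM method is accelerated in order of complexity: on quadratics of any dimension, a sufficiently isolated largest eigenvalue typically costs only logarithmically many iterations. For two distinct eigenvalues and large $\kappa$, the method is superlinear of order $5^{1/5}$ from almost every start, also with the parameters of [14]. Those parameters, however, lie on the slow side of a transition, and replacing $\beta=0.8$ by $\beta=0.91$ turns a polynomial cost into a logarithmic one.

We have not located the transition exactly, and the exponent $1/7$ is unlikely to be sharp. Treating $\ln c_k$ as uniformly distributed suggests a transition near $\beta=0.83$ for small $\sigma$, but this is only a heuristic. General spectra and nonquadratic objectives remain open.

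## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. **11**, 1–16 (1959)
2. Andrei, N.: An acceleration of gradient descent algorithm with backtracking for unconstrained optimization. Numer. Algor. **42**, 63–73 (2006)
3. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
4. Chernov, N., Markarian, R.: Chaotic Billiards. American Mathematical Society, Providence (2006)
5. Dai, Y.H.: A new analysis on the Barzilai–Borwein gradient method. J. Oper. Res. Soc. China **1**, 187–198 (2013)
6. Dai, Y.H., Liao, L.Z.: R-linear convergence of the Barzilai and Borwein gradient method. IMA J. Numer. Anal. **22**, 1–10 (2002)
7. Dai, Y.H., Yuan, Y.: Analysis of monotone gradient methods. J. Ind. Manage. Optim. **1**, 181–192 (2005)
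8. van den Doel, K., Ascher, U.: The chaotic nature of faster gradient descent methods. J. Sci. Comput. **51**, 560–581 (2012)
9. Fletcher, R.: On the Barzilai–Borwein method. In: Optimization and Control with Applications, pp. 235–256. Springer, New York (2005)
10. Lasota, A., Yorke, J.A.: On the existence of invariant measures for piecewise monotonic transformations. Trans. Am. Math. Soc. **186**, 481–488 (1973)
11. Li, D., Jiang, X., Hong, M.: Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension n ≥ 4. arXiv:2607.21579 (2026)
12. Raydan, M.: On the Barzilai and Borwein choice of steplength for the gradient method. IMA J. Numer. Anal. **13**, 321–326 (1993)
13. Raydan, M.: The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem. SIAM J. Optim. **7**, 26–33 (1997)
14. Stanimirović, P.S., Miladinović, M.B.: Accelerated gradient descent methods with line search. Numer. Algor. **54**, 503–520 (2010)
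15. Yang, S., Yuan, Y.: The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026)
16. Root-superlinear convergence of the three-dimensional Barzilai–Borwein method and the choice of initial points. arXiv:2612.33496 (2026)
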